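\documentclass[a4paper,USenglish]{lipics-v2021}
\nolinenumbers
\hideLIPIcs

\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Dis}{\mathsf{Dis}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\SFP}{\mathsf{P}}

\title{A Short Proof of the Tight Lower Bound for Randomized Coordinated Attack}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Computing methodologies~Distributed algorithms}
\keywords{Coordinated attack, Randomized lower bounds, Information levels, Epistemic logic}

\begin{document}
\maketitle

\begin{abstract}
In randomized coordinated attack, $n\geq 2$ processes communicate for $R$ synchronous rounds over links that may lose any message, and then each decides a bit. A single input 0 forces all decisions to be 0, while unanimous input 1 with no losses forces them to be 1. Knight, Lehnherr and Rajsbaum showed that the worst-case probability of disagreement is at least $1/R$, even if the adversary cannot see the coins. This matches the algorithm of Varghese and Lynch.

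We derive this bound from one expectation. The adversary shuts the network down in a random round, and lets one random process receive the messages of that round. By symmetry and telescoping, the decision of this process exceeds that of another process by exactly $1/R$ on average. The proof needs no information levels, no chain of executions along which errors accumulate, and no auxiliary lemmas. Separately, we prove the same authors' characterization of information levels as iterated knowledge by a single induction.
\end{abstract}

\section{Introduction}

Coordinated attack~\cite{AEH75,Gray78} asks a group of processes to reach a common decision by a deadline, although any of their messages may be lost. No deterministic algorithm can do so. Varghese and Lynch~\cite{VL96} therefore let the processes toss coins and occasionally disagree. In the formulation of Knight, Lehnherr and Rajsbaum~\cite{KLR26}, there are $n\geq 2$ processes with binary inputs, and an algorithm must meet the following requirements.
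\begin{description}
\item[Validity:] \hfill
\begin{enumerate}
\item Whenever some input is 0, everybody decides 0.
\item Whenever every input is 1 and no message is lost, everybody decides 1.
\end{enumerate}
\item[Randomized Agreement:] For each choice of inputs and lost messages, made without seeing the coins, the decisions differ with probability at most $\epsilon$.
\item[Termination:] Everybody decides at the end of round $R$.
\end{description}
Varghese and Lynch achieve $\epsilon=1/R$ and prove $\epsilon\geq 1/(R+1)$. Both results rest on a counter called the \emph{information level}. Knight et al.\ prove the tight bound $\epsilon\geq 1/R$~\cite[Theorem~12]{KLR26}, and show that levels measure iterated knowledge of the inputs~\cite[Theorem~8]{KLR26}.

Their lower bound uses two lemmas: indistinguishability preserves the probability that a process decides 1, and these probabilities differ by at most $\epsilon$ between processes. They then build a chain of executions that are alternately indistinguishable to two processes, and apply the lemmas in turn to bound the probabilities along it.

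We replace the chain by a symmetry. Fix the coins, let all inputs be 1, and write $d_p(t)$ for the decision of $p$ when the network works perfectly for $t$ rounds and then stops. The adversary can make any process $p$ decide $d_p(t)$ while another process $q$ decides $d_q(t-1)$. If $t$ and the roles are drawn uniformly, then $q$ may be replaced by $p$ inside an expectation, and
\[
\prob[\text{disagreement}]\;\geq\;\Exp[d_p(t)-d_q(t-1)]\;=\;\Exp[d_p(t)-d_p(t-1)]\;=\;\frac1R .
\]
The theorems in this note are known, and our contribution lies in their proofs:
\begin{enumerate}
\item We prove the tight worst-case bound, for all $n\geq 2$ and $R\geq 1$, by the computation above. (The statement in~\cite{KLR26} has a quantifier that needs correcting; see Remark~\ref{rem:quantifier}.)
\item We prove the characterization of levels by one induction that covers both directions and needs no derivation in modal logic.
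\end{enumerate}

Sections~\ref{sec:model} and~\ref{sec:task} fix the model and the task. Section~\ref{sec:app} states the results and explains the ideas, and Section~\ref{sec:conclusion} concludes. The full proofs are in Appendix~\ref{app:proofs}. The lower bound can be read without the material on knowledge and levels.

\subsection*{Additional Related Work}

The textbook proofs of the bound $1/(R+1)$, by Lynch~\cite[Chapter~5]{Lynch96} and Aspnes~\cite[Theorem~8.3.1]{Aspnes}, bound the probability of deciding 1 by induction on the level. We also recall a proof of the bound $1/R$ for two processes in Kuhn's lecture slides~\cite{Kuhn15}, which accumulates errors along a chain of executions. That attribution is from memory.

The ingredients of our argument have precedents. For two processes, our executions are essentially those of~\cite{KLR26}, and the difference is in how they are analyzed. Fixing the coins before comparing executions is an established technique. Attiya and Censor~\cite{AC08} combine it with chains to obtain lower bounds for consensus, and Goren, Moses and Spiegelman~\cite{GMS20} discuss it alongside other methods. Cleve's lower bound for coin flipping~\cite{Cleve86} considers what a party outputs if communication stops at a given round, and averages over the stopping round. Telescoping at a random index is the usual hybrid argument of cryptography.

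On the epistemic side, Halpern and Moses~\cite{HM90} connected coordinated attack with common knowledge, and Chandy and Misra~\cite{CM86} connected nested knowledge with message chains. Our proof about levels deletes messages outside the causal past of a process, a step taken from~\cite{VL96,KLR26}.

\section{Operational and logical models}\label{sec:model}

We recall the parts of the models in~\cite{KLR26} that the statements need.

\subsection{Operational model}

Throughout, $N=\{p_1,\ldots,p_n\}$ is a set of $n\geq 2$ processes, $R\geq 1$ is the number of rounds, and $[R]:=\{1,\ldots,R\}$.

\medskip\noindent\textbf{Adversary.}
The adversary picks inputs $I:N\to\{0,1\}$ and an arbitrary sequence $G=(G_r)_{r\in[R]}$ of directed graphs on $N$. We have $(q,p)\in G_r$ when the round-$r$ message from $q$ to $p\neq q$ is delivered. The input that is 1 everywhere is written $\one$.

\medskip\noindent\textbf{Executions.}
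The coins $x=(x_{p,r})_{p\in N,\,0\leq r\leq R}$ range over the finite support of a distribution $\mu$ that does not depend on $I$ or $G$. An \emph{execution} is a triple $\alpha=(I,G,x)$. Processes forget nothing and send their entire state, so their states are
\begin{equation}\label{eq:state}
\begin{aligned}
s_p(\alpha,0)&:=(I(p),\,x_{p,0}),\\
s_p(\alpha,r)&:=\bigl(s_p(\alpha,r-1),\;x_{p,r},\;\{(q,s_q(\alpha,r-1))\mid (q,p)\in G_r\}\bigr).
\end{aligned}
\end{equation}
The coin $x_{p,0}$ allows a toss before the first message, as in the algorithm of~\cite{VL96}. Taking it to be constant gives the states of~\cite{KLR26}.

\subsection{Logical model}

\noindent\textbf{Execution model.}
The worlds are the executions, and $\alpha\sim_p\beta$ means $s_p(\alpha,R)=s_p(\beta,R)$.

\medskip\noindent\textbf{Language.}
The formula $\phi_I$ holds in exactly the executions with input $I$. We have $\alpha\models K_p\phi$ if $\beta\models\phi$ for all $\beta\sim_p\alpha$. As usual, $E\phi:=\bigwedge_{p\in N}K_p\phi$, $E^0\phi:=\phi$ and $E^{m+1}\phi:=EE^m\phi$. Since each $\sim_p$ is reflexive, $E^m\phi$ implies $\phi$.

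\section{Task solvability}\label{sec:task}

\noindent\textbf{Decisions.}
A \emph{decision function} $\delta=(\delta_p)_{p\in N}$ makes $p$ decide $\delta_p(s_p(\alpha,R))\in\{0,1\}$ in $\alpha$. It is \emph{valid} if every execution satisfies both Validity conditions. Let $\Dis$ be the set of executions in which two processes decide differently, and put
\[
\prob_{I,G}[\Dis]:=\mu(\{x\mid (I,G,x)\in\Dis\}),\qquad
\epsilon(\delta):=\max_{I,G}\prob_{I,G}[\Dis].
\]
Thus $\delta$ solves randomized coordinated attack with error $\epsilon$ when it is valid and $\epsilon(\delta)\leq\epsilon$.

\medskip\noindent\textbf{Output model.}
Knight et al.\ express these probabilities in a model $\CM^O$. Its worlds are the triples $(I,G,o)$, where $o$ is the vector of decisions in some execution $(I,G,x)$. By the definition of that model, $\CM^O,(I,G,o)\models\SFP_{\geq s}\psi_{\Dis}$ means $\prob_{I,G}[\Dis]\geq s$.

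\section{Applications}\label{sec:app}

We first treat levels and the upper bound that they yield. We then turn to the lower bound, which is independent of both.

\subsection{Information levels}

A process stays at level 0 until it has heard, directly or indirectly, from everybody. It reaches level $m+1$ once it has heard that every other process reached level $m$. Appendix~\ref{app:levels} gives the formal definition. We write $\ell_p(\alpha)$ for the level of $p$ at the end of $\alpha$.

The characterization in~\cite[Theorem~8]{KLR26} is easier to prove as a statement about thresholds. The reason is that, if $\ell_p(\alpha)\geq 1$, the lowest level that $p$ considers possible for anybody is exactly $\ell_p(\alpha)-1$. Each additional layer of knowledge therefore costs one level.

\begin{theorem}\label{thm:levels}
For every execution $\alpha$ with input $I$, every process $p$ and every $m\geq 0$,
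\[
\alpha\models K_pE^m\phi_I \quad\text{if and only if}\quad \ell_p(\alpha)>m .
\]
Hence, for $m\geq1$, we have $\ell_p(\alpha)=m$ if and only if $\alpha\models K_pE^{m-1}\phi_I\land\neg K_pE^m\phi_I$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

\begin{example}[Varghese and Lynch~\cite{VL96}]\label{ex:upper}
Before round 1, process $p_1$ draws a key $k$ uniformly from $[R]$. Process $p$ decides 1 exactly when all inputs are 1 and $\ell_p(\alpha)\geq k$. It can evaluate this rule: at level 0 the answer is 0, and at any higher level it knows the inputs and the key. Without losses all final levels are $R$, so the rule is valid. The final levels depend only on $G$ and differ by at most one (Appendix~\ref{app:levels}). Disagreement therefore requires $k=\max_p\ell_p(\alpha)$, which has probability at most $1/R$.
\end{example}

\subsection{Lower bound}

One distribution of message losses works against all algorithms.

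\begin{definition}[Cut]
For $t\in[R]$ and $p\in N$, the \emph{cut} $C_{t,p}$ is the sequence of graphs that delivers all messages of the rounds before $t$, the round-$t$ messages addressed to $p$, and nothing else. A \emph{random cut} has $(t,p)$ uniform in $[R]\times N$.
\end{definition}

Under $C_{t,p}$, process $p$ sees a network that stopped after round $t$, while everybody else sees one that stopped after round $t-1$. With inputs $\one$, each process moves from decision 0 to decision 1 as the number of working rounds grows from $0$ to $R$. So the extra round that $p$ sees raises its decision by $1/R$ on average.

\begin{example}
Take two processes $p,q$, two rounds, inputs $\one$, fixed coins and a valid decision function. Let $a$ and $b$ be the decisions of $p$ and $q$ if the network stops after round~1. The four cuts give the following decisions.
\[
\begin{array}{l|cccc}
 & C_{1,p} & C_{1,q} & C_{2,p} & C_{2,q}\\ \hline
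\text{process with the extra round} & a & b & 1 & 1\\
\text{other process} & 0 & 0 & b & a
\end{array}
\]
The row sums differ by 2 whatever $a$ and $b$ are, so at least two cuts cause disagreement.
\end{example}

\begin{theorem}\label{thm:lb}
Let $n\geq 2$ and $R\geq 1$, and let $\delta$ be valid. With inputs $\one$ and any fixed coins, a random cut causes disagreement with probability at least $1/R$. Consequently, some cut $G$ satisfies
\[
\epsilon(\delta)\;\geq\;\prob_{\one,G}[\Dis]\;\geq\;\frac1R ,
\]
and $\CM^O,w\models\SFP_{\geq 1/R}\,\psi_{\Dis}$ at every world $w=(\one,G,o)$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

By Example~\ref{ex:upper}, the constant $1/R$ is optimal.

\begin{remark}\label{rem:quantifier}
As printed, \cite[Theorem~12]{KLR26} asserts $\SFP_{\geq 1/R}\,\psi_{\Dis}$ at \emph{all} worlds of $\CM^O$. No valid $\delta$ has this property, because disagreement has probability 0 whenever some input is 0. The proof there derives the worst-case bound $\epsilon\geq 1/R$, which is the bound in Theorem~\ref{thm:lb}.
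\end{remark}

\section{Conclusion}\label{sec:conclusion}

The tight bound for randomized coordinated attack follows from a random cut and one telescoping expectation. The cut depends neither on the algorithm nor on the coins. Independence between the coins of different processes is never used, so the bound also holds with shared randomness.

The argument does require an adversary that can silence the whole network. It therefore does not apply as it stands to restricted communication patterns such as iterated immediate snapshots, for which~\cite{KLR26} gives a separate bound.

\appendix

\section{Information levels}\label{app:levels}

Given $\alpha=(I,G,x)$, form a directed graph on $N\times\{0,\ldots,R\}$ with an edge from $(q,r-1)$ to $(p,r)$ whenever $q=p$ or $(q,p)\in G_r$. Write $\preceq$ for reachability, including paths of length zero. The \emph{past} of $(p,r)$ is the subgraph induced by the nodes $(q,r')\preceq(p,r)$. Each such node is labeled with $x_{q,r'}$, and also with $I(q)$ if $r'=0$.

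\begin{definition}[Level~\cite{Lynch96}]\label{def:level}
With the convention $\max\emptyset:=-1$, set
\[
\ell(p,\alpha,r):=1+\min_{q\neq p}\,\max\{\ell(q,\alpha,r')\mid (q,r')\preceq(p,r)\},
\qquad \ell_p(\alpha):=\ell(p,\alpha,R).
\]
\end{definition}

The recursion is well founded because $r'<r$. The level is positive exactly when $(q,0)\preceq(p,r)$ for all $q$.\footnote{We follow Lynch in numbering the initial time 0. The appendix of~\cite{KLR26} writes $(q,1)$ in this base case. Our indexing agrees with Section~4.1 of that paper, where level 1 is reached on hearing from everybody.} We use two immediate consequences of the definitions.
\begin{description}
\item[(a)] The state $s_p(\alpha,r)$ and the past of $(p,r)$ determine each other, as one sees by unfolding~\eqref{eq:state}. This past also determines the level at each of its nodes.
\item[(b)] The level of a process never decreases, because the sets in Definition~\ref{def:level} grow with $r$. In a round in which the process receives nothing, these sets and the level are unchanged.
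\end{description}
In particular, Definition~\ref{def:level} and (b) give $\ell_p(\alpha)\leq 1+\ell_q(\alpha)$ for all $p,q$.

\section{Proofs for Section~\ref{sec:app}}\label{app:proofs}

\subsection*{Theorem~\ref{thm:levels}}

\begin{proof}
Fix $I$. We use induction on $m$, for all $p$ and all $\alpha$ with input $I$.

If $\ell_p(\alpha)=0$, some node $(q,0)$ lies outside the past of $(p,R)$. Flipping the input of $q$ gives an execution $\beta\sim_p\alpha$ in which $\phi_I$, and hence $E^m\phi_I$, is false. Both sides of the equivalence then fail.

Now let $\ell_p(\alpha)\geq1$. By (a), every $\beta\sim_p\alpha$ has input $I$, which settles $m=0$. For $m\geq 1$, the induction hypothesis shows that $\alpha\models K_pE^m\phi_I$ exactly when $\ell_q(\beta)\geq m$ for all $\beta\sim_p\alpha$ and all $q\in N$. So it suffices to prove
\begin{equation}\label{eq:min}
\min\{\ell_q(\beta)\mid \beta\sim_p\alpha,\ q\in N\}=\ell_p(\alpha)-1 .
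\end{equation}
For $q\neq p$, let $r_q$ be the last time with $(q,r_q)\preceq(p,R)$ in $\alpha$, and put $f_q:=\ell(q,\alpha,r_q)$. By (b), $\ell_p(\alpha)-1=\min_{q\neq p}f_q$. If $\beta\sim_p\alpha$, then (a) and (b) give $\ell_p(\beta)=\ell_p(\alpha)$ and $\ell_q(\beta)\geq f_q$ for $q\neq p$. This proves ``$\geq$'' in~\eqref{eq:min}. For equality, obtain $\beta$ from $\alpha$ by dropping all messages to each $q\neq p$ after round $r_q$. The past of $(p,R)$ is unchanged, so $\beta\sim_p\alpha$, and $\ell_q(\beta)=f_q$ for every $q\neq p$ by (a) and (b).
\end{proof}

\subsection*{Theorem~\ref{thm:lb}}

\begin{proof}
Let all inputs be 1 and fix the coins $x$. For $0\leq t\leq R$, let $B_t$ deliver all messages of the first $t$ rounds and no others, and let $d_p(t)\in\{0,1\}$ be the decision of $p$ under $B_t$. Validity gives $d_p(R)=1$. It also gives $d_p(0)=0$, since under $B_0$ process $p$ hears nobody and would have the same state if another process had input 0.

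Draw a random cut $C_{t,p}$, and let $q\neq p$ be the successor of $p$ in the cyclic order $p_1,\ldots,p_n$. The sequences $C_{t,p}$, $B_t$ and $B_{t-1}$ coincide before round $t$, so the same messages are \emph{sent} under all three up to and including round $t$. Under $C_{t,p}$, therefore, $p$ receives exactly what it receives under $B_t$, and $q$ exactly what it receives under $B_{t-1}$. They decide $d_p(t)$ and $d_q(t-1)$. Since $(t,q)$ and $(t,p)$ are both uniform in $[R]\times N$,
\begin{align*}
\prob_{t,p}\bigl[(\one,C_{t,p},x)\in\Dis\bigr]
&\geq \Exp_{t,p}\bigl[d_p(t)-d_q(t-1)\bigr]\\
&=\Exp_{t,p}\bigl[d_p(t)-d_p(t-1)\bigr]
=\Exp_p\left[\frac{d_p(R)-d_p(0)}{R}\right]=\frac1R .
\end{align*}
Averaging over $x$ gives $\Exp_{t,p}\bigl[\prob_{\one,C_{t,p}}[\Dis]\bigr]\geq 1/R$, so some cut $G$ has $\prob_{\one,G}[\Dis]\geq 1/R$.
\end{proof}

\end{document}
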